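\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\sE}{\mathsf E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\bits}{bits}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\title{Approximate Lumping of Large Stationary Populations\\ of Heterogeneous Loads}
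\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population of identical Markov chains can be lumped exactly by counting. This work studies how much must be added to the count when the $N$ chains differ, with parameters drawn independently from a fixed law. The error of a lumping is the one-step total variation error of its quotient chain, averaged over the stationary law. Without control inputs, and for transition operators that are compact and uniformly strictly contracting on centred functions, every positive error is attained for large $N$ by recording the number of ON loads and a number of bits independent of $N$. This holds for any number of heterogeneous parameters. It covers Thermostatically Controlled Loads (TCL) with Gaussian noise and parameters in a compact set, if the next count is also recorded. Clustering the loads can fail to achieve it already with two parameters. With control the answer changes. For finite-state loads that preserve one common law under all inputs, a Lipschitz family with two parameters still needs only boundedly many bits, whereas three parameters can force every partition with small error to have $e^{\Omega(N)}$ classes. With at least three states and two inputs, this exponential bound holds for every bounded parameter density concentrated near almost any nominal model of this class. The proofs relate lumpings, including nonlinear ones, to subspaces that are almost invariant in Hilbert--Schmidt norm, for which dimension two is known to be critical.
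\end{abstract}

\section{Introduction}

Large groups of Thermostatically Controlled Loads (TCL) can shift their consumption in time, and an operator who wants to use this flexibility needs a small model of the whole group. Fokker--Planck equations \cite{MC} and Markov models over temperature bins \cite{KMC,CBB} describe the average behaviour, and the effect of heterogeneity on such models is examined in \cite{NH}. The mean-field bounds of \cite{AG} control expected values in heterogeneous populations, and \cite{CBM} derives second-order statistics for state estimation. The work in \cite{SA} aggregates the random process itself. It models each load as a Markov chain, forms the product chain, and shows that for identical loads the histogram of states defines an exact probabilistic bisimulation. For heterogeneous loads it either keeps the histogram and averages the transition probabilities within each class, or keeps one histogram for each cluster of similar loads. It bounds the effect of clustering on the expected power, leaves the error of the approximate bisimulation to empirical evaluation, and names the heterogeneous case as an open direction.

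Behind these constructions lies the question of whether the product chain of a heterogeneous population has a small approximate quotient at all. Approximate bisimulation is developed in \cite{DLT}, and \cite{KT,MS,Ge} give algorithms and error bounds for the reduction of a given chain. Approximate lumpings of agent-based models are built from local symmetries in \cite{KADK}, and \cite{DG} bounds from below the size of abstractions of deterministic systems. To our knowledge, no earlier result says how the smallest approximate quotient of a heterogeneous population grows with the number $N$ of loads.

This article answers that question for two broad classes of large stationary populations, with parameters sampled independently and with the one-step error averaged over the stationary law.
\begin{enumerate}
\item \emph{Without control, heterogeneity costs a bounded number of bits.} This holds for every parameter law, provided the transition operators are compact and uniformly strictly contracting on centred functions (Theorem~\ref{thm:auto}). It applies to the continuous TCL model of \cite{SA}, with no temperature bins (Corollary~\ref{cor:tcl}). The partitions behind averaging and clustering do not suffice (Proposition~\ref{prop:cluster}).
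\item \emph{With control, aggregation can be impossible.} Consider finite-state loads that preserve one common law under all inputs. With at least three states and two inputs, an arbitrarily small spread with bounded density around almost any nominal model forces every sufficiently accurate partition to have exponentially many classes (Theorem~\ref{thm:generic}).
\item \emph{In this controlled class the threshold lies at two parameters.} Every uniformly contracting Lipschitz family with one or two parameters needs boundedly many bits, and there are families with three parameters that need order $N$ bits (Theorem~\ref{thm:three}).
\end{enumerate}

The threshold has a simple origin. If each of $r$ recorded statistics is mispredicted by $\eta$ standard deviations, then their joint law is wrong by about $\eta\sqrt r$. For $K$ clusters in $d$ parameters this quantity is of order $K^{1/2-1/d}$, so refining the clusters helps only when $d=1$. In general the relevant quantity is a Hilbert--Schmidt norm. Without control only the eigenvalues of the loads turn out to matter, and these lie in a plane however many parameters there are. The autonomous problem therefore never passes the critical dimension.

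The role of dimension two for commuting self-adjoint operators modulo the Hilbert--Schmidt class is due to Voiculescu \cite{Vo}. Lemma~\ref{lem:plane} is a quantitative form of his theorem, and Lemma~\ref{lem:energy} is an elementary finite version of the obstruction found in \cite{Vo,DV}. Our triangular and Krylov subspace arguments are modelled on the theory of quasitriangular operators \cite{Ha,DP}. The new element is the connection with lumping. Its main part is Theorem~\ref{thm:nec}, which extracts an almost invariant subspace from an arbitrary partition.

Section~\ref{sec:model} defines the model and the error, and evaluates averaging and clustering. Section~\ref{sec:auto} treats autonomous populations and Section~\ref{sec:control} controlled ones. All proofs are in the Appendix.

\section{Approximate Lumping of a Heterogeneous Population}\label{sec:model}

\subsection{Model of a Single Load}

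We write $L^2_0(\pi)$ for the real square-integrable functions with zero mean under $\pi$, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. The symbols $\|\cdot\|_\HS$ and $\|\cdot\|_\TV$ denote the Hilbert--Schmidt norm and the total variation distance, the latter with values in $[0,1]$. Positive constants $c,C$ may change between occurrences and never depend on $N$ or on the target error $\epsilon$.

A load has a standard Borel state space $S$, a mode function $m:S\to\{0,1\}$, and a parameter $\alpha$ with law $\nu$ on a standard Borel space. Under an input $u$ from a finite set $U$ it moves according to a Markov kernel $P_{\alpha,u}$. It is \emph{autonomous} if $|U|=1$, in which case we omit $u$.

\begin{assumption}\label{as:1}
For each $\alpha$ there is a law $\pi_\alpha$ that is stationary for all $P_{\alpha,u}$ and gives positive probability to both modes. It has a density with respect to a fixed $\sigma$-finite measure, and the kernels and densities are jointly measurable. The restrictions $X_{\alpha,u}$ of $P_{\alpha,u}$ to $L^2_0(\pi_\alpha)$ satisfy $\|X_{\alpha,u}\|\le\rho$ for one constant $\rho<1$.
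\end{assumption}

The main example is the cooling TCL of \cite{MC,SA}:
\begin{equation}\label{eq:tcl}
\theta(t+1)=x(t)+w(t),\qquad x(t)=a\theta(t)+(1-a)\big(\theta_a-m(t)RP_{rate}\big),
\end{equation}
where the $w(t)$ are independent $\mathcal N(0,\sigma^2)$ variables. The next mode $m(t+1)$ equals $1$ if $\theta(t)>\theta_s+\delta/2$, equals $0$ if $\theta(t)<\theta_s-\delta/2$, and equals $m(t)$ otherwise. As this update is deterministic, we take as state the pair $s(t)=(m(t+1),x(t))$. It is a function of $(m(t),\theta(t))$ and is itself a Markov chain.

\begin{lemma}\label{lem:tcl}
Let $\alpha=(a,\theta_a,RP_{rate},\theta_s,\delta,\sigma)$ range over a compact set on which $0<a<1$, $\delta\ge0$ and $\sigma>0$. Then the chains $s(t)$ satisfy Assumption~\ref{as:1}, and each $X_\alpha$ is compact.
\end{lemma}

\subsection{Lumpings and Their Error}

Draw $\alpha_1,\alpha_2,\dots$ independently from $\nu$ and keep them fixed. The words ``almost surely'' refer to this draw. The first $N$ loads move independently under a common input and form a product chain $\varXi$ on $S^N$. Its transition operators are denoted by $T_u$ and its state by $\z$. The symbols $\E$ and $\Prob$ refer to its stationary product law. The output is
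\[
y(\z)=\sum_{i=1}^N m(z_i),
\]
which is proportional to the total power when the rated powers are equal.

A \emph{lumping} is a finite measurable partition of $S^N$ such that $y$ is constant on each class. It may depend on all the parameters and is otherwise arbitrary. We write $\cC(\z)$ for the class of $\z$, and $K_u(\z,\cdot)$ for the law of the next class. Define
\begin{align*}
\err(\cC)&=\max_{u\in U}\ \min_{Q_u}\ \E\,\big\|K_u(\z,\cdot)-Q_u(\cC(\z),\cdot)\big\|_\TV,\\
\bits(\cC)&=\log_2\big(\text{largest number of classes sharing one value of }y\big),
\end{align*}
where $Q_u$ ranges over the transition matrices on the set of classes. The quotient has between $2^{\bits(\cC)}$ and $(N+1)2^{\bits(\cC)}$ states. Our object of study is
\[
B_N(\epsilon)=\inf\{\bits(\cC):\ \err(\cC)\le\epsilon\}.
\]

If $\err(\cC)\le\epsilon$, then for a stationary start and any fixed input sequence, stepwise coupling shows that the quotient chain reproduces the law of $n$ transitions of $\cC$ within $n\epsilon$ in total variation. An equivalence relation that is an $\epsilon$-bisimulation in the sense of \cite{DLT} satisfies
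\begin{equation}\label{eq:worst}
\|K_u(\z,\cdot)-K_u(\w,\cdot)\|_\TV\le\epsilon\quad\text{for all $u$, whenever }\cC(\z)=\cC(\w).
\end{equation}
It therefore has error at most $\epsilon$, and all our lower bounds apply to it. Our upper bounds concern the averaged error only.

\subsection{The Error of Averaging and of Clustering}

Several results use the following simpler setting.

\begin{assumption}\label{as:2}
The set $S$ is finite, $m$ is not constant, and one strictly positive law $\pi$ is stationary for every load and every input.
\end{assumption}

Divide the loads into clusters $I_1,\dots,I_K$ and record the histogram of each cluster. The case $K=1$ is the partition used for averaging in \cite{SA}.

\begin{proposition}\label{prop:cluster}
For autonomous loads under Assumption~\ref{as:2}, this lumping satisfies
\[
\err(\cC)\ge c\min\Big\{1,\ \sum_{l=1}^K\frac1{|I_l|}\sum_{i\in I_l}\|X_{\alpha_i}-\bar X_l\|_\HS^2\Big\},
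\]
where $\bar X_l$ is the mean of the $X_{\alpha_i}$ over $I_l$ and $c$ depends only on $\pi$. Suppose further that $\alpha$ is uniform on $[0,1]^d$, with $d\ge2$, and that $\alpha\mapsto P_\alpha$ is bi-Lipschitz. Then there is $c'>0$ such that, for the clusters induced by any finite measurable partition of the cube, $\liminf_N\err(\cC)\ge c'$ almost surely.
\end{proposition}

Thus finer clusters improve the prediction of the expected power, but the cluster histograms need not approach a Markov description of the population in the sense of $\err$.

\section{Aggregation of an Autonomous Population}\label{sec:auto}

\subsection{Lumping by Additive Statistics}

Let $\cH$ be the Hilbert space of functions $f(\alpha,s)$ that are square integrable under $\nu(d\alpha)\pi_\alpha(ds)$ and have zero mean for each $\alpha$. Each $f\in\cH$ defines an additive statistic $N^{-1/2}\sum_if(\alpha_i,z_i)$. The output corresponds to
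\[
f_1(\alpha,s)=\big(m(s)-\pi_\alpha(m)\big)/\varsigma,
\]
with $\varsigma$ chosen so that $\|f_1\|=1$. Let $\Lambda_u$ act on $\cH$ by applying $X_{\alpha,u}$ for each $\alpha$. The \emph{defect} of a finite-dimensional subspace $V$ is
\begin{equation}\label{eq:defect}
D(V;\Lambda)=\|(I-\Pi_V)\Lambda\Pi_V\|_\HS,\qquad D(V)=\max_{u\in U}D(V;\Lambda_u).
\end{equation}

\begin{theorem}\label{thm:suff}
Under Assumption~\ref{as:1}, let $V\subset\cH$ have dimension $r$ and contain $f_1$, and let $\eta\in(0,1)$. Almost surely, for all large $N$, there is a lumping with
\[
\err(\cC)\le\frac{D(V)+\eta}{\sqrt{1-\rho^2}},\qquad \bits(\cC)\le Cr\log(2r/\eta),
\]
where $C$ is an absolute constant.
\end{theorem}

The lumping records $y$ exactly and rounds the other $r-1$ statistics to a fixed grid.

\subsection{Construction of the Statistics}

The following lemma replaces clustering in two dimensions.

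\begin{lemma}\label{lem:plane}
Let $\mu$ be a non-atomic probability measure on $[0,1)^2$, and let $j_0\ge0$ and $J\ge1$ be integers. There is a subspace $V\subset L^2(\mu)$ of dimension at most $4^{j_0+J}$ that contains all functions constant on the dyadic squares of side $2^{-j_0}$, and whose defect for multiplication by any real $1$-Lipschitz function is at most $C/\sqrt J$. The constant $C$ is absolute.
\end{lemma}

The construction selects, inside each of the finest squares, a small group of almost identical loads. Coarse Haar coefficients are measured on the whole population. The finest ones are measured on the selected groups only, where they evolve almost autonomously. Across the intermediate scales the weight moves slowly from the population to the groups.

Applying the lemma in the plane of eigenvalues gives the first main result.

\begin{theorem}\label{thm:auto}
Let the loads be autonomous, let Assumption~\ref{as:1} hold, and let every $X_\alpha$ be compact. For every law $\nu$ and every $\epsilon>0$ there is a finite constant $B$ such that, almost surely, $B_N(\epsilon)\le B$ for all large $N$.
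\end{theorem}

No smoothness in $\alpha$ is required and the number of parameters is irrelevant. Compactness is automatic for finite-state loads.

\begin{corollary}\label{cor:tcl}
Let the parameters of the TCL \eqref{eq:tcl} be drawn independently from any law on a compact set as in Lemma~\ref{lem:tcl}. For every $\epsilon>0$ there is $B$ such that, almost surely for all large $N$, the product of the $N$ processes $(m(t),\theta(t))$ has a lumping of error at most $\epsilon$ whose state consists of $y(t)$, $y(t+1)$ and $B$ further bits.
\end{corollary}

Here $y(t+1)$ is a function of the state at time $t$, because the thermostat is deterministic. The quotient chain has at most $2^B(N+1)^2$ states.

\section{Aggregation of a Non-Autonomous Population}\label{sec:control}

\subsection{From Arbitrary Partitions to Subspaces}

Throughout this section Assumption~\ref{as:2} holds. Let $\mathcal P$ be the polytope of stochastic matrices on $S$ that preserve $\pi$, so that a load is a point of $\mathcal P^U$. Let $\cH_N$ be the space of additive functions $\sum_if_i(z_i)$ with $f_i\in L^2_0(\pi)$. On this space $T_u$ acts as $\bigoplus_iX_{\alpha_i,u}$, and we define defects as in \eqref{eq:defect}.

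Following the terminology of Poincar\'e's linearization theorem, we call $P\in\mathcal P$ \emph{non-resonant} if none of its eigenvalues on $L^2_0(\pi)$ is zero or a product of two or more of these eigenvalues, with repetitions allowed.

\begin{theorem}\label{thm:nec}
Let $(P_u^*)_{u\in U}\in\mathcal P^U$ have positive entries, and let at least one $P^*_u$ be non-resonant. There are a neighbourhood $\mathcal N$ of this tuple and constants $c,C>0$ with the following property. For any $N\ge2$ loads in $\mathcal N$, any $\epsilon\in(0,c]$, and any lumping with $\err(\cC)\le\epsilon$, there is a subspace $V\subset\cH_N$ such that
\[
y-\E y\in V,\qquad \dim V\le C\,(1+\bits(\cC)),\qquad D(V)\le C\epsilon^{c}.
\]
\end{theorem}

This is a converse to Theorem~\ref{thm:suff}. It holds for every $N$ and every choice of the parameters, and it assumes nothing about the shape of the classes. The essential point is that the bound on the defect is independent of $\dim V$.

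\subsection{Control Can Prevent Aggregation}

\begin{theorem}\label{thm:generic}
Suppose that $|S|\ge3$ and $|U|\ge2$, or that $|S|=2$ and $|U|\ge3$. Lebesgue-almost every tuple in $\mathcal P^U$ has a neighbourhood with the following property. If $\nu$ has a bounded density and is concentrated on this neighbourhood, then there are $\epsilon_0,c>0$ such that, almost surely,
\[
B_N(\epsilon_0)\ge cN\qquad\text{for all large }N.
\]
\end{theorem}

The support of $\nu$ may be arbitrarily small, at the price of a smaller $\epsilon_0$. For each input taken alone, the same population needs only boundedly many bits, by Theorem~\ref{thm:auto}. The obstruction comes from asking one partition to serve several inputs.

\begin{example}
Take three states and two inputs, with $2\times2$ restrictions $X$ and $Y$. By the Cayley--Hamilton theorem the matrices $[X,Y]^2$, $[X^2,Y]^2$ and $[X,Y^2]^2$ are the scalars
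\[
\Delta,\qquad(\tr X)^2\Delta,\qquad(\tr Y)^2\Delta,\qquad\text{where }\Delta=-\det[X,Y].
\]
A subspace that is almost invariant under both inputs is thus almost invariant under multiplication by three independent functions of the parameters. This is one more than Lemma~\ref{lem:plane} allows.
\end{example}

\subsection{Dependence on the Number of Parameters}

\begin{theorem}\label{thm:three}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $\alpha$ be uniform on $[0,1]^d$, and let the map $\alpha\mapsto(P_{\alpha,u})_{u\in U}$ be Lipschitz. For each sufficiently small $\epsilon$, almost surely for all large $N$, the quantity $B_N(\epsilon)$ obeys the following upper bounds.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
parameters & lower bound & upper bound\\
\hline
$d=1$ & $\epsilon^{-c}$ & $C\epsilon^{-2}\log(1/\epsilon)$\\
$d=2$ & $\exp(\epsilon^{-c})$ & $\exp(C\epsilon^{-2})$\\
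$d\ge3$ & $cN$ & $N\log_2|S|$\\
\hline
\end{tabular}
\end{center}
It also obeys the lower bounds if the map is bi-Lipschitz, takes values in a neighbourhood $\mathcal N$ of Theorem~\ref{thm:nec}, and either $|S|=2$, or $S=\mathbb Z/3$ and all matrices are circulant with $P(s,s+1)\ge P(s,s-1)$.
\end{theorem}

In both of these families, every invertible matrix with positive entries is non-resonant. Two-state loads realize every $d\le|U|$, and three-state circulant loads realize every $d\le2|U|$. In particular the critical row occurs without control, so the constant of Theorem~\ref{thm:auto} cannot in general be polynomial in $1/\epsilon$.

\begin{remark}
Assumption~\ref{as:2} describes inputs that alter how the loads cycle without altering their long-run occupancy. Lower bounds for partitions satisfying \eqref{eq:worst} persist when arbitrary further inputs are added. A change of set-point alters the stationary law, so this section makes no claim about pure set-point control. It also does not restrict abstractions that keep a memory of past inputs or outputs, since these are not quotients of $\varXi$.
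\end{remark}

\section{Conclusions and Future Work}

In the stationary regime, and under compactness and uniform contraction, a large autonomous population has an approximate quotient whose state is the count and boundedly many further bits. For controlled finite-state loads with a common stationary law, this remains true for Lipschitz families with two parameters and can fail by an exponential margin with three.

The constant in Theorem~\ref{thm:auto} and the population size from which it applies are not explicit, and we do not claim that they are practical. The size of partitions satisfying \eqref{eq:worst} at every state of an autonomous population, which would cover synchronized transients, remains open. So does the case of inputs with different stationary laws.

\begin{thebibliography}{99}\small
\bibitem{AG} S. Allmeier and N. Gast, \emph{Mean field and refined mean field approximations for heterogeneous systems: it works!}, arXiv:2111.01594, 2021.
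\bibitem{CBM} Y. Chen, A. Bu\v si\'c, and S. Meyn, \emph{State estimation for the individual and the population in mean field control with application to demand dispatch}, arXiv:1504.00088, 2015.
\bibitem{CBB} A. Coffman, A. Bu\v si\'c, and P. Barooah, \emph{A unified framework for coordination of thermostatically controlled loads}, arXiv:2108.05840, 2021.
\bibitem{DV} G. David and D. Voiculescu, \emph{$s$-numbers of singular integrals for the invariance of absolutely continuous spectra in fractional dimensions}, J. Funct. Anal., 94 (1990), pp.~14--26.
\bibitem{DG} G. Delimpaltadakis and G. Gleizer, \emph{An information theory of finite abstractions and their fundamental scalability limits}, arXiv:2512.03977, 2025.
\bibitem{DLT} J. Desharnais, F. Laviolette, and M. Tracol, \emph{Approximate analysis of probabilistic processes: logic, simulation and games}, in Proc. QEST, 2008, pp.~264--273.
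\bibitem{DP} R. G. Douglas and C. Pearcy, \emph{A note on quasitriangular operators}, Duke Math. J., 37 (1970), pp.~177--188.
\bibitem{SA} S. Esmaeil Zadeh Soudjani and A. Abate, \emph{Aggregation and control of populations of thermostatically controlled loads by formal abstractions}, arXiv:1307.6716, 2013.
\bibitem{Fo} E. Formanek, \emph{The Polynomial Identities and Invariants of $n\times n$ Matrices}, CBMS Regional Conf. Ser. Math. 78, AMS, 1991.
\bibitem{Ge} B. C. Geiger, \emph{Information-theoretic reduction of Markov chains}, arXiv:2204.13896, 2022.
\bibitem{Ha} P. R. Halmos, \emph{Quasitriangular operators}, Acta Sci. Math. (Szeged), 29 (1968), pp.~283--293.
\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{KADK} W. R. KhudaBukhsh, A. Auddy, Y. Disser, and H. Koeppl, \emph{Approximate lumpability for Markovian agent-based models using local symmetries}, arXiv:1804.00910, 2018.
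\bibitem{KT} S. Kiefer and Q. Tang, \emph{Approximate bisimulation minimisation}, arXiv:2110.00326, 2021.
\bibitem{KMC} S. Koch, J. L. Mathieu, and D. S. Callaway, \emph{Modeling and control of aggregated heterogeneous thermostatically controlled loads for ancillary services}, in Proc. 17th Power Systems Computation Conference, 2011.
\bibitem{MC} R. Malham\'e and C.-Y. Chong, \emph{Electric load model synthesis by diffusion approximation of a high-order hybrid-state stochastic system}, IEEE Trans. Automat. Control, 30 (1985), pp.~854--860.
\bibitem{MT} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer, 1993.
\bibitem{MS} F. Michel and M. Siegle, \emph{Formal error bounds for the state space reduction of Markov chains}, arXiv:2403.07618, 2024.
\bibitem{NH} M. S. Nazir and I. A. Hiskens, \emph{Noise and parameter heterogeneity in aggregate models of thermostatically controlled loads}, in Proc. IFAC World Congress, 2017.
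\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{Vo} D. Voiculescu, \emph{Some results on norm-ideal perturbations of Hilbert space operators}, J. Operator Theory, 2 (1979), pp.~3--37.
\end{thebibliography}

\section{Appendix}

\subsection{Proofs of the Statements of Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:tcl}]
All constants are uniform over the compact parameter set. Write $s=(m,x)$, and $s'=(m',x')$ for the next state. Choose $L\ge|\theta_a|+|RP_{rate}|$ so large that $x(t)>L$ forces $m(t+1)=1$ and $x(t)<-L$ forces $m(t+1)=0$.

Given $s$, the variable $x'$ is Gaussian with variance $a^2\sigma^2$. Hence for every $M$ there is $c_M>0$ such that
\begin{equation}\label{eq:minor}
P(s,\cdot)\ge c_M\,\omega\qquad\text{for }s\in A_M=\{|x|\le M\},
\end{equation}
where $\omega$ is the uniform law on $\{1\}\times(L,L+1)$. Together with the drift bound $\E[|x'|\mid s]\le a|x|+C$, this gives a unique stationary law $\pi$ \cite{MT}. It is the total variation limit of the iterates, so it has a density that is measurable in $\alpha$. In the stationary regime $|x-\gamma|\le L$, where $\gamma=\sum_{j\ge1}a^jw(t-j)$ is Gaussian with variance $v=a^2\sigma^2/(1-a^2)$.

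Let $\varphi$ be the density of $w(t)$. The next state is a function of $(m,\theta)$ with $\theta=x+w$. So for any measurable set $A$,
\begin{equation}\label{eq:hs}
\|1_AP\|_\HS^2\le\sum_{m=0}^1\int_\R\frac{\int1_A(m,x)\,\varphi(\theta-x)^2\,\pi(m,dx)}{\int\varphi(\theta-x)\,\pi(m,dx)}\,d\theta .
\end{equation}
We claim that the integrand is at most $Ce^{-c\theta^2}$. By symmetry it suffices to take $\theta\ge0$. For $m=0$ the integrand is at most $\sup_{x\le L}\varphi(\theta-x)$. For $m=1$ we use
\[
\tfrac34(\theta-\gamma)^2-3L^2\le(\theta-x)^2\le\tfrac54(\theta-\gamma)^2+5L^2 .
\]
The numerator is then at most $C\exp\big(-\theta^2/(2v+\tfrac43\sigma^2)\big)$. The denominator is at least
\[
c\,\E\big[e^{-5(\theta-\gamma)^2/(8\sigma^2)};\ \gamma>2L\big]\ge c\exp\big(-\theta^2/(2v+\tfrac85\sigma^2)\big),
\]
because the tilted law of $\gamma$ is Gaussian with nonnegative mean and with variance independent of $\theta$. This proves the claim, so $P$ is Hilbert--Schmidt and hence compact.

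For $A=A_M^c$ the integrand in \eqref{eq:hs} is also at most $\sup_{|x|>M}\varphi(\theta-x)$. We can therefore fix $M$ with $\|1_{A_M^c}P\|\le1/2$ and $\pi(A_M)\ge1/2$. Let $g\in L^2_0(\pi)$ have norm one, and put $f=Pg$. By \eqref{eq:minor} and Jensen's inequality,
\[
1-\|f\|^2=\E\big(g(s')-f(s)\big)^2\ge c_M\int_{A_M}(f-\omega(g))^2d\pi\ge c_M\big(\|f\|^2-\tfrac12\big).
\]
The last step uses $\int_{A_M^c}f^2d\pi\le\frac14$ and $(\int_{A_M}fd\pi)^2=(\int_{A_M^c}fd\pi)^2\le\pi(A_M)/4$. Thus $\|X_\alpha\|^2\le(1+c_M/2)/(1+c_M)<1$. Both modes have positive probability, since $\gamma$ is unbounded in both directions.
\end{proof}

We record two facts for repeated use. If $\|p-p'\|_\TV\le\varepsilon\le1/2$, then for any function $\phi$
\begin{equation}\label{eq:mean}
|\E_p\phi-\E_{p'}\phi|\le\sqrt{2\varepsilon}\,(\sd_p\phi+\sd_{p'}\phi),
\end{equation}
where $\sd$ is the standard deviation. Indeed, both laws dominate $(1-\varepsilon)p_0$ for some law $p_0$, and decomposing the variance gives $|\E_p\phi-\E_{p_0}\phi|\le\sqrt{\varepsilon/(1-\varepsilon)}\,\sd_p\phi$.

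Under Assumption~\ref{as:2}, put $\kappa=1/\min_s\pi(s)$. Each summand of $f=\sum_if_i(z_i)\in\cH_N$ satisfies $\max f_i^2\le\kappa\|f_i\|^2$. Consequently
\begin{equation}\label{eq:add}
\sd f\le\sqrt\kappa\,\|f\|\quad\text{under every product law},\qquad\E f^4\le(3+\kappa)\|f\|^4 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
Let $V\subset\cH_N$ consist of the additive functions whose summands are equal within each cluster. Let $F$ be the vector formed by an orthonormal basis of $V$; it is a function of the class. By exchangeability, conditional expectation given $\cC$ acts on $\cH_N$ as $\Pi_V$. Put $\Delta=(I-\Pi_V)TF$, componentwise. Then $D^2=\E|\Delta|^2$ equals the sum in the statement.

Draw $\z$ and $\w$ conditionally independently from the same class, each with the stationary law, and put $\varepsilon=\|K(\z,\cdot)-K(\w,\cdot)\|_\TV$. Then $\E\varepsilon\le2\err(\cC)$. The vector
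\[
Z=TF(\z)-TF(\w)=\Delta(\z)-\Delta(\w)
\]
satisfies $\E|Z|^2=2D^2$ and, by \eqref{eq:add}, $\E|Z|^4\le CD^4$. When $\varepsilon\le1/2$, applying \eqref{eq:mean} and \eqref{eq:add} to $v\cdot F$ for all unit vectors $v$ gives $|Z|^2\le8\kappa\varepsilon$. Using the Cauchy--Schwarz inequality on the remaining event, we obtain
\[
2D^2\le C\err(\cC)+CD^2\sqrt{\err(\cC)},
\]
which proves the first claim.

For a fixed partition of the cube, $D^2$ converges almost surely to the sum over the cells of the conditional variances of $X_\alpha$. The uniform law on a set of volume $v_l$ has variance at least $cv_l^{2/d}$. For $d\ge2$ we have $\sum_lv_l^{2/d}\ge\sum_lv_l=1$, and the second claim follows.
\end{proof}

\subsection{Proofs of the Statements of Section~\ref{sec:auto}}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Extend $f_1$ to an orthonormal basis $f=(f_1,\dots,f_r)$ of $V$, and put $F(\z)=N^{-1/2}\sum_if(\alpha_i,z_i)$. The coordinate $F_1$ is an affine function of $y$, with values in a lattice of spacing $h_N=1/(\varsigma\sqrt N)$.

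Let $L=2\sqrt{r/\eta}$, and cut $[-L,L]^{r-1}$ into $\lceil4r\eta^{-3/2}\rceil^{r-1}$ equal boxes, whose sides are at most $\eta/\sqrt r$. The class of $\z$ records $y$ and the box containing $(F_2,\dots,F_r)$, or an overflow symbol. This gives the bound on the bits. Almost surely $\E|F|^2\to r$, so overflow has probability at most $\eta/4+o(1)$. In the absence of overflow the class determines a vector $\hat F$ with $|F-\hat F|\le\eta/2$.

Fix $u$. Write $\Lambda_uf=Mf+g$, where $g=(I-\Pi_V)\Lambda_uf$ and $M$ is a matrix of norm at most one. The conditional mean of $F$ at the next state $\z'$ is
\[
\mu(\z)=MF(\z)+\Delta(\z),\qquad\Delta(\z)=N^{-1/2}\sum_ig(\alpha_i,z_i),
\]
and almost surely $\E|\Delta|^2\to D(V;\Lambda_u)^2$.

The pairs $(\alpha_i,z_i)$ are independent and identically distributed. By the strong law, for almost every sequence of pairs the conditional law of $Z=F(\z')-\mu(\z)$ satisfies Lindeberg's condition, and its covariance converges to the matrix
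\[
\Sigma_{jl}=\langle f_j,f_l\rangle-\langle\Lambda_uf_j,\Lambda_uf_l\rangle,\qquad\Sigma\succeq(1-\rho^2)I.
\]
Fix such a sequence. The characteristic function $\chi_N(t,\xi)$ of $Z$, with $t\in\R$ and $\xi\in\R^{r-1}$, converges pointwise to that of $\mathcal N(0,\Sigma)$.

We need a local limit in the first coordinate. For independent copies $\phi,\phi'$ of a real variable, $1-|\E e^{i\phi}|^2=\E[1-\cos(\phi-\phi')]$. Moreover
\[
1-\cos(A+B)\ge\tfrac12(1-\cos A)-(1-\cos B)\ge A^2/\pi^2-B^2/2\qquad\text{for }|A|\le\pi.
\]
Applying these facts to each load gives, for large $N$,
\[
|\chi_N(t,\xi)|\le\exp(-ct^2+C|\xi|^2)\qquad\text{for }|t|\le\pi/h_N .
\]
If $x_N\to x$ are points of the lattice that carries $Z_1$, then
\[
h_N^{-1}\,\E\big[e^{i\xi\cdot(Z_2,\dots,Z_r)};\,Z_1=x_N\,\big|\,\z\big]=\frac1{2\pi}\int_{|t|\le\pi/h_N}e^{-itx_N}\chi_N(t,\xi)\,dt .
\]
By dominated convergence, the measures $h_N^{-1}\Prob(Z_1=x_N,(Z_2,\dots,Z_r)\in\cdot\mid\z)$ converge weakly to the section at $x$ of the Gaussian density. As the limit has a density, the convergence is uniform over boxes.

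Let $G_\mu$ be the law of the class obtained from a $\mathcal N(\mu,\Sigma)$ vector by rounding its first coordinate to the lattice of $F_1$. Sum the preceding estimate over the $O(h_N^{-1})$ lattice points in a bounded interval and over the fixed number of boxes, and bound the remaining mass by Chebyshev's inequality. This gives $\|K_u(\z,\cdot)-G_{\mu(\z)}\|_\TV\to0$. By Fubini's theorem and bounded convergence, the mean of this distance over $\z$ tends to zero almost surely.

Define $Q_u(\cC(\z),\cdot)=G_{M\hat F}$, with an arbitrary choice on overflow classes. Any mass on empty classes is moved to a nonempty one, which does not increase the distance to $K_u$. Since $\|G_\mu-G_{\mu'}\|_\TV\le|\mu-\mu'|/\sqrt{2\pi(1-\rho^2)}$, we get
\[
\err(\cC)\le\frac\eta4+\frac{D(V)+\eta/2}{\sqrt{2\pi(1-\rho^2)}}+o(1).\qedhere
\]
\end{proof}

The next observation turns approximate containment into exact containment.

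\begin{lemma}\label{lem:rotate}
Let $V_0,V$ be finite-dimensional subspaces with $\eta=\|(I-\Pi_V)\Pi_{V_0}\|_\HS<1$. There is $V'\supset V_0$ with $\dim V'=\dim V$ and $D(V';\Lambda)\le D(V;\Lambda)+3\eta\|\Lambda\|$ for every bounded operator $\Lambda$.
\end{lemma}

\begin{proof}
The space $V_1=\Pi_VV_0$ has the dimension of $V_0$, and $V\ominus V_1$ is orthogonal to $V_0$. Put $V'=V_0\oplus(V\ominus V_1)$. Then $\Pi_{V'}-\Pi_V=\Pi_{V_0}-\Pi_{V_1}$ has Hilbert--Schmidt norm $\sqrt2\,\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
Put $n=j_0+J$, and let $\eta>0$ be small. In each dyadic square $Q$ of side $2^{-n}$ and positive measure, choose a subset $Q^\circ$ of diameter at most $\eta$ with $0<\mu(Q^\circ)\le\eta\mu(Q)$. Let $\Omega^\circ$ be the union of these subsets and $\Omega'$ its complement.

In $L^2(\Omega')$, let $E_j$ project onto the functions constant on dyadic squares of side $2^{-j}$. Put $\mathcal F=\operatorname{ran}E_n$, $D_0=E_0$ and $D_j=E_j-E_{j-1}$, so that $D_j$ has rank at most $4^j$. Let $W_0:\mathcal F\to L^2(\Omega^\circ)$ be the isometry that sends the normalized indicator of $Q\setminus Q^\circ$ to that of $Q^\circ$. On $\mathcal F$ define
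\[
\Phi=\sum_{j=0}^n\phi_jD_j,\qquad\phi_j=\frac{\pi}{2J}\max(j-j_0,0),\qquad W=\cos\Phi\oplus W_0\sin\Phi .
\]
Then $W$ is an isometry into $L^2(\Omega')\oplus L^2(\Omega^\circ)$. Let $V$ be its range.

Let $\Lambda$ be multiplication by a $1$-Lipschitz function $g$. Subtracting a constant, we may assume $\|\Lambda\|\le\sqrt2$. Let $M$ act on $\mathcal F$ by multiplying on each $Q$ by the value of $g$ at a point of $Q^\circ$. Then $D(V;\Lambda)\le\|\Lambda W-WM\|_\HS$, and
\[
\Lambda W-WM=\big((\Lambda-M)\cos\Phi+[M,\cos\Phi]\big)\oplus\big((\Lambda W_0-W_0M)\sin\Phi+W_0[M,\sin\Phi]\big).
\]
We have $\|\Lambda W_0-W_0M\|_\HS\le2^n\eta$. On $\mathcal F$ the operator $\Lambda-M$ has norm at most $C2^{-n}$, and $\cos\phi_j\le\pi(n-j)/(2J)$. Hence
\[
\|(\Lambda-M)\cos\Phi\|_\HS^2\le C\sum_{j\le n}4^{j-n}(n-j)^2/J^2\le C/J^2 .
\]
For $j<l$, the operator $M$ is within $C2^{-l}$ of multiplication by a function constant on the squares of side $2^{-(l-1)}$. The latter preserves $\operatorname{ran}E_{l-1}$, so $\|D_lMD_j\|_\HS\le C2^{j-l}$. Each of the two commutators therefore has squared Hilbert--Schmidt norm at most
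\[
2\sum_{j<l}(\phi_l-\phi_j)^2\|D_lMD_j\|_\HS^2\le\frac C{J^2}\sum_{l=j_0+1}^{n}\ \sum_{j<l}(l-j)^24^{j-l}\le\frac CJ .
\]
Finally, $V$ contains $\operatorname{ran}E_{j_0}$. So every unit vector that is constant on the squares of side $2^{-j_0}$ lies within $\sqrt\eta$ of $V$. Take $\eta$ small enough and apply Lemma~\ref{lem:rotate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:auto}]
By Theorem~\ref{thm:suff}, it suffices to find finite-dimensional subspaces that contain $f_1$ and have arbitrarily small defect. Say that a bounded operator on a real Hilbert space has \emph{property (Q)} if every finite-dimensional subspace lies in finite-dimensional subspaces of arbitrarily small defect.

\emph{Step 1: permanence.} Property (Q) passes to countable orthogonal sums: truncate the given vectors to finitely many summands and use Lemma~\ref{lem:rotate}. It is invariant under similarity, because
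\[
D(GV;G\Lambda G^{-1})\le\|G\|\,\|G^{-1}\|\,D(V;\Lambda).
\]
Next, let $H_1$ be a closed invariant subspace on which $\Lambda$ has property (Q), and let $\Lambda_2$ be the compression of $\Lambda$ to $H_2=H_1^\perp$. Given finite-dimensional $V_0\subset H_1$ and $V_2\subset H_2$, choose a finite-dimensional $V_1\subset H_1$ of defect at most $\eta$ that contains $V_0+\Pi_{H_1}\Lambda V_2$. Then
\begin{equation}\label{eq:ext}
D(V_1\oplus V_2;\Lambda)\le\eta+D(V_2;\Lambda_2).
\end{equation}
In particular, a finite block triangular operator has property (Q) if its diagonal blocks do.

\emph{Step 2: scalar multiplications.} By the spectral theorem, a pair of commuting self-adjoint operators on a separable space is a countable orthogonal sum of coordinate multiplications on spaces $L^2(\mu)$, with $\mu$ compactly supported in $\R^2$. Atoms give one-dimensional summands. On the non-atomic part we apply Lemma~\ref{lem:plane} after rescaling, together with the density of dyadic step functions and Lemma~\ref{lem:rotate}. We obtain subspaces that have small defect for both operators and contain any given finite set of vectors.

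Apply this to the real and imaginary parts of a bounded function, and pass from $V$ to $V+iV$. It follows that multiplication by a bounded real or complex function, on the real or complex $L^2$ space respectively, has property (Q) as a real operator.

\emph{Step 3: the large eigenvalues.} Fix $\eta\in(0,1/2)$. Multiplication by the square root of the density of $\pi_\alpha$ embeds $L^2_0(\pi_\alpha)$ in a fixed separable Hilbert space. Extending $X_\alpha$ by zero, we obtain a measurable map into the compact operators on that space, which form a separable Banach space.

Each compact operator has a neighbourhood on which the resolvents are uniformly bounded on some circle centred at zero of radius at most $\eta$. Countably many such neighbourhoods cover the space. Finitely many of them therefore cover the $X_\alpha$ for $\alpha$ in a measurable set $\Omega$ with $\|f_11_{\Omega^c}\|\le\eta$. Assign each $\alpha\in\Omega$ to the first of these neighbourhoods that contains $X_\alpha$.

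Let $E_\alpha$ be the Riesz projection for the spectrum outside the corresponding circle. It is real and has finite rank. On the invariant space $\cH_\Omega=1_\Omega\cH$, these projections define a bounded idempotent $E$ that commutes with $\Lambda$. The resolvent bounds give $\|\Lambda^n(I-E)\|\le C_\eta\eta^n$. Let $H_1=\operatorname{ran}E$ and $H_2=\cH_\Omega\ominus H_1$.

Choose a real Jordan basis for $X_\alpha$ on $\operatorname{ran}E_\alpha$. Being such a basis is a Borel condition, so the choice can be made $\nu$-measurable by the Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke}. Split $\Omega$ into countably many sets on each of which the block pattern is constant and the Gram matrix of the basis and its inverse are bounded. On each such set, $\Lambda|_{H_1}$ is similar to a finite block triangular operator whose diagonal blocks are multiplications by real or complex functions. By Steps 1 and 2, $\Lambda|_{H_1}$ has property (Q).

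\emph{Step 4: the remaining spectrum.} Write $f_11_\Omega=v_1+v_2$ with $v_j\in H_j$. The compression of $\Lambda$ to $H_2$ satisfies $\Lambda_2^n=\Pi_{H_2}\Lambda^n(I-E)|_{H_2}$, so $\|\Lambda_2^n\|\le C_\eta\eta^n$. Put
\[
\mathcal K_n=\operatorname{span}(v_2,\Lambda_2v_2,\dots,\Lambda_2^{n-1}v_2),\qquad\delta_n=\operatorname{dist}(\Lambda_2^nv_2,\mathcal K_n).
\]
If some $\delta_n$ vanishes, then $\mathcal K_n$ is invariant and contains $v_2$. Otherwise only the last Gram--Schmidt vector of $\mathcal K_n$ contributes to its defect, and $D(\mathcal K_n;\Lambda_2)=\delta_n/\delta_{n-1}$. Since $\delta_n\le C_\eta\eta^n$, this ratio is at most $2\eta$ for some $n\ge1$.

In either case, \eqref{eq:ext} with $V_0=\R v_1$ gives a subspace of defect at most $3\eta$ that contains $f_11_\Omega$. Lemma~\ref{lem:rotate} then gives a subspace of defect at most $6\eta$ that contains $f_1$.
\end{proof}

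\begin{proof}[Proof of Corollary~\ref{cor:tcl}]
Lemma~\ref{lem:tcl} and Theorem~\ref{thm:auto} give a lumping $\tilde\cC$ of the product of the chains $s(t)$, whose output is $y(t+1)$. Assign to the original state the class $(y(t),\tilde\cC)$. The first component of the next class is determined by the current value of $\tilde\cC$. The law of its second component depends on the original state only through the variables $s(t)$. Hence the error is at most $\err(\tilde\cC)$.
\end{proof}

\subsection{Proofs of the Statements of Section~\ref{sec:control}}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
We use the orthogonal decomposition
\[
L^2(\pi^N)=\bigoplus_{I\subset\{1,\dots,N\}}\ \bigotimes_{i\in I}L^2_0(\pi),
\]
and call $|I|$ the \emph{level}. Level one is $\cH_N$. The operator $T_u$ acts on the summand $I$ as $\bigotimes_{i\in I}X_{\alpha_i,u}$. The nominal matrices are positive, so their restrictions have norm below one. We choose $\mathcal N$ so that all restrictions have norm at most some $\rho<1$. Let input $1$ be non-resonant, with nominal restriction $X^*$.

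\emph{Step 1: separating level one.} Choose $\varrho>0$ smaller than the modulus of every eigenvalue of $X^*$ and different from the modulus of every product of eigenvalues. Choose $n_0\ge2$ with $\rho^{n_0}\le\varrho$. Consider the closed disc of radius $\varrho$ about zero, together with small disjoint closed discs around the finitely many eigenvalues and products that lie outside it.

By non-resonance and Runge's theorem, there are real polynomials that converge uniformly to $1$ on the discs around the eigenvalues and to $0$ on all the other discs. Evaluated at $X^*$ they converge to $I$, and at $(X^*)^{\otimes j}$ with $2\le j<n_0$ they converge to $0$. By von Neumann's inequality they also converge to $0$ uniformly over all operators of norm at most $\varrho$. Fix one such polynomial $q$ for which all these errors are below $1/4$. Only finitely many tensor powers require a continuity argument, so after shrinking $\mathcal N$ we have, for every $N$,
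\begin{equation}\label{eq:sep}
\|q(T_1)-I\|\le\tfrac14\ \text{ on level one},\qquad\|q(T_1)\|\le\tfrac14\ \text{ on levels two and higher}.
\end{equation}

\emph{Step 2: from the mean error to the worst case.} The general hypercontractivity theorem \cite[Chapter 10]{OD} provides $p>2$, depending only on $\rho$ and $\pi$, such that the operator multiplying level $j$ by $\rho^j$ has norm one from $L^2$ to $L^p$. Each $T_u$ is this operator composed with an $L^2$ contraction. Hence for every set $\cB$ and every $\vartheta>0$,
\[
\Prob(T_u1_\cB>\vartheta)\le\vartheta^{-p}\,\Prob(\cB)^{p/2}.
\]
Take matrices $Q_u$ that attain $\err(\cC)$. Let $\cB_0$ be the set of states at which $\|K_u(\z,\cdot)-Q_u(\cC(\z),\cdot)\|_\TV>\sqrt\epsilon$ for some $u$. Its probability is at most $\beta=|U|\sqrt\epsilon$. Define
\[
\vartheta^p=|U|(2\beta)^{p/2}/\beta,\qquad\cB_{n+1}=\cB_0\cup\bigcup_u\{T_u1_{\cB_n}>\vartheta\}.
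\]
These sets increase, and by induction $\Prob(\cB_n)\le2\beta$. Their union $\cB$ satisfies $\Prob(\cB)\le2\beta$, and $T_u1_\cB\le\vartheta$ outside $\cB$.

Refine $\cC$ by making each point of $\cB$ a class of its own. The refined partition satisfies \eqref{eq:worst} with the error
\[
\varepsilon=2\sqrt\epsilon+2\vartheta\le C\epsilon^c .
\]
By repeated coupling it satisfies the same bound for $n$ steps, with the error $n\varepsilon$. Let $\sE$ denote conditional expectation given the refined partition.

\emph{Step 3: the subspace.} Let $A$ be the compression of $\sE$ to $\cH_N$, so that $0\preceq A\preceq I$. Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue at least $1/2$. It contains $y-\E y$, which has eigenvalue one.

To bound $\dim V$, let $\cC''=(\cC,1_\cB)$, with conditional expectation $\sE''$. For a unit vector $f\in V$, \eqref{eq:add} gives
\[
\tfrac12\le\|\sE f\|^2\le\|1_\cB f\|^2+\|\sE''f\|^2\le\sqrt{2\beta(3+\kappa)}+\|\sE''f\|^2 .
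\]
So $\|\sE''f\|^2\ge1/4$ when $\epsilon$ is small. The sum of $\|\sE''f\|^2$ over an orthonormal basis of $\cH_N$ is the sum over $i$ of the mean $\chi^2$-divergences between the law of $z_i$ given $\cC''$ and $\pi$. By Pinsker's inequality,
\[
\dim V\le8\kappa\sum_{i=1}^N\mathrm I(z_i;\cC''),
\]
where $\mathrm I$ denotes mutual information. Split the loads into two halves. For either half $J$, independence gives
\[
\sum_{i\in J}\mathrm I(z_i;\cC'')\le\mathrm I(\z_J;\cC'')\le\mathrm I(\z_J;y)+(1+\bits(\cC))\log2 .
\]
Here $\mathrm I(\z_J;y)$ is the difference between the entropies of binomial laws with $N$ and $N-|J|$ trials. It is bounded, because the entropy with $n$ trials is $\frac12\log(n+1)+O(1)$. This proves the dimension bound.

\emph{Step 4: an estimate free of the dimension.} Let $f_1,\dots,f_r$ now be an orthonormal basis of $V$ made of eigenvectors of $A$, with eigenvalues $a_j\ge1/2$. Put
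\[
F=(f_1,\dots,f_r),\qquad G=(I-\sE)F,\qquad\tau^2=\E|G|^2=\sum_j(1-a_j).
\]
For a vector function, $\|\cdot\|$ denotes the $L^2$ norm of its Euclidean length. Let $T$ be one of the $T_u$, or a power $T_1^n$ with $1\le n\le\deg q$. Each $T(\z,\cdot)$ is a product law. For any unit vector $v\in\R^r$, the function $v\cdot\sE F=v\cdot F-v\cdot G$ depends only on the class. By \eqref{eq:add}, its standard deviation under $T(\z,\cdot)$ is at most
\[
\psi(\z)=\sqrt\kappa+\sqrt{T|G|^2(\z)}.
\]
Apply \eqref{eq:mean} and take the supremum over $v$. For $\z,\w$ in the same class this gives
\[
|T\sE F(\z)-T\sE F(\w)|\le C\sqrt\varepsilon\,(\psi(\z)+\psi(\w)).
\]
Average over $\w$ in the class of $\z$. By stationarity $\|\psi\|\le\sqrt\kappa+\tau$, so
\begin{equation}\label{eq:key}
\|(I-\sE)T\sE F\|\le C\sqrt\varepsilon\,(1+\tau).
\end{equation}
By linearity the same bound holds with $q(T_1)$ in place of $T$.

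\emph{Step 5: the class almost determines $F$.} Write $\sE f_j=a_jf_j+h_j$, where $h_j$ has only levels two and higher. Since $\|\sE f_j\|^2=a_j$, we have $\|h_j\|^2=a_j(1-a_j)$. Also $G_j=(1-a_j)f_j-h_j$. The operator $q(T_1)$ preserves levels, so \eqref{eq:sep} yields
\begin{align*}
\langle G_j,q(T_1)\sE f_j\rangle&=a_j(1-a_j)\langle f_j,q(T_1)f_j\rangle-\langle h_j,q(T_1)h_j\rangle\\
&\ge\tfrac12a_j(1-a_j)\ge\tfrac14(1-a_j).
\end{align*}
Sum over $j$, and use $G=(I-\sE)G$ together with \eqref{eq:key}. This gives $\tau^2/4\le C\sqrt\varepsilon\,\tau(1+\tau)$. For small $\varepsilon$ it follows that $\tau\le C\sqrt\varepsilon$.

Finally, every $f\in\cH_N$ satisfies $\|(I-\sE)f\|^2=\langle f,(I-A)f\rangle\ge\frac12\|(I-\Pi_V)f\|^2$. For each input we conclude that
\[
D(V;T_u)\le\sqrt2\,\|(I-\sE)T_uF\|\le\sqrt2\,\big(\|(I-\sE)T_u\sE F\|+\tau\big)\le C\sqrt\varepsilon .\qedhere
\]
\end{proof}

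For a subspace $V\subset\cH_N$, let $\Pi_{ij}$ be the blocks of $\Pi_V$ indexed by pairs of loads. For points $x_1,\dots,x_N$ of a Euclidean space and $\varrho\ge0$, define
\[
p_N(\varrho)=\frac{\#\{(i,j):|x_i-x_j|\le\varrho\}}{N^2},\qquad\mathcal E_N(\varrho)=\frac1{N^2}\sum_{|x_i-x_j|>\varrho}\frac1{|x_i-x_j|^2}.
\]

\begin{lemma}\label{lem:energy}
Suppose that $y-\E y\in V$, and put $\Theta^2=\sum_{i,j}|x_i-x_j|^2\|\Pi_{ij}\|_\HS^2$. Then
\[
1\le\sqrt{p_N(\varrho)\dim V}+\Theta\sqrt{\mathcal E_N(\varrho)} .
\]
\end{lemma}

\begin{proof}
The normalized output is $N^{-1/2}(e,\dots,e)$ for a unit vector $e\in L^2_0(\pi)$. It is fixed by $\Pi_V$, so $1\le N^{-1}\sum_{i,j}\|\Pi_{ij}\|_\HS$. Split the sum at distance $\varrho$ and apply the Cauchy--Schwarz inequality to each part, using $\sum_{i,j}\|\Pi_{ij}\|_\HS^2=\dim V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $n=|S|-1$. The map $P\mapsto X$ identifies $\mathcal P$ affinely with a convex set of $n\times n$ matrices that has nonempty interior. Each of the countably many resonances confines $X$ to a proper algebraic set. Almost every tuple therefore satisfies the hypotheses of Theorem~\ref{thm:nec}.

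We next choose three noncommutative polynomials $g_1,g_2,g_3$ whose values on tuples of $n\times n$ matrices are always scalar matrices $\phi_lI$, with $\phi_1,\phi_2,\phi_3$ algebraically independent. If $n=1$, take three of the inputs themselves. If $n\ge2$, we use the following classical fact \cite{Fo}: the centre of the algebra generated by two generic $n\times n$ matrices consists of scalar matrices, and its field of fractions has transcendence degree $n^2+1$.

By the Jacobian criterion, $\phi=(\phi_1,\phi_2,\phi_3)$ has a derivative of rank three at almost every tuple. Around such a tuple choose a neighbourhood, contained in $\mathcal N$, that is relatively compact in a chart in which $\phi$ is a coordinate projection. The points $x_i=\phi((X_{\alpha_i,u})_u)$ are then independent with a bounded density on $\R^3$, and $|x_1-x_2|^{-2}$ is integrable. By the strong law for $U$-statistics, $\mathcal E_N(0)$ converges almost surely to a finite constant. Also $p_N(0)=1/N$ almost surely.

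Let $\err(\cC)\le\epsilon_0$, take $V$ from Theorem~\ref{thm:nec}, and write $\Pi=\Pi_V$. The identity
\[
(I-\Pi)YZ\Pi=(I-\Pi)Y\Pi\,Z\Pi+(I-\Pi)Y\,(I-\Pi)Z\Pi
\]
shows that any fixed polynomial in the $T_u$ has defect at most $CD(V)$ on $V$. On $\cH_N$, the operator $Y_l=g_l((T_u)_u)$ multiplies the $i$th summand by the $l$th coordinate of $x_i$. It is self-adjoint, so
\[
\Theta^2=\sum_l\|[Y_l,\Pi]\|_\HS^2=2\sum_lD(V;Y_l)^2\le C\epsilon_0^{2c}.
\]
For small $\epsilon_0$ and large $N$, Lemma~\ref{lem:energy} with $\varrho=0$ gives $\dim V\ge N/4$. Since $\dim V\le C(1+\bits(\cC))$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
\emph{Upper bounds.} Here $\cH=L^2([0,1]^d)\otimes L^2_0(\pi)$. Take $V=V_0\otimes L^2_0(\pi)$, where $V_0$ contains the constants. Its defect is at most the sum of the defects of $V_0$ for multiplication by the matrix entries of $X_{\alpha,u}$, which are Lipschitz functions.

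For $d=1$, the step functions on $r$ equal intervals have defect at most $Cr^{-1/2}$. For $d=2$, Lemma~\ref{lem:plane} with $j_0=0$ gives dimension at most $4^J$ and defect at most $CJ^{-1/2}$. Apply Theorem~\ref{thm:suff} with $r$ or $J$ of order $\epsilon^{-2}$, and with $\eta$ of order $\epsilon$. For $d\ge3$, use the partition into points.

\emph{Lower bounds.} Let $\err(\cC)\le\epsilon$ and take $V$ from Theorem~\ref{thm:nec}. In the two families, $L^2_0(\pi)$ is $\R$ or $\mathbb C$, and $X_{\alpha_i,u}$ is multiplication by a number $\lambda_{i,u}$ in the closed upper half-plane. Hence $T_u$ is normal on the finite-dimensional space $\cH_N$. It follows that $\|T_u\Pi_V\|_\HS=\|\Pi_VT_u\|_\HS$, and so
\[
\|[T_u,\Pi_V]\|_\HS^2=2D(V;T_u)^2 .
\]
In the complex case write $\Pi_{ij}\zeta=b\zeta+b'\bar\zeta$. The corresponding block of the commutator is
\[
\zeta\mapsto(\lambda_{i,u}-\lambda_{j,u})\,b\zeta+(\lambda_{i,u}-\bar\lambda_{j,u})\,b'\bar\zeta .
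\]
Since $|\lambda_{i,u}-\bar\lambda_{j,u}|\ge|\lambda_{i,u}-\lambda_{j,u}|$, its Hilbert--Schmidt norm is at least $|\lambda_{i,u}-\lambda_{j,u}|\,\|\Pi_{ij}\|_\HS$. In the real case this bound is an equality. With $x_i=\alpha_i$, the bi-Lipschitz property now gives $\Theta\le C\epsilon^c$.

For fixed $\varrho\in(0,1/2)$, the strong law for $U$-statistics gives, almost surely,
\[
\lim_Np_N(\varrho)\le C\varrho^d,\qquad\lim_N\mathcal E_N(\varrho)\le\begin{cases}C/\varrho,&d=1,\\ C\log(1/\varrho),&d=2.\end{cases}
\]
Take $\varrho=C'\epsilon^{2c}$ if $d=1$, and $\varrho=\exp(-\epsilon^{-2c}/C')$ if $d=2$. For large $C'$, the second term in Lemma~\ref{lem:energy} is eventually at most $1/2$, and then $\dim V\ge\varrho^{-d}/C$. For $d\ge3$ the energy $\mathcal E_N(0)$ has a finite limit, and $\varrho=0$ gives $\dim V\ge N/4$. In each case the inequality $\dim V\le C(1+\bits(\cC))$ yields the stated bound, after decreasing $c$.
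\end{proof}

\end{document}
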